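# Edge Metrics on Random Geometric Graphs Beat Guessing Until Half of the Edges Are Adversarial

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, the common-neighbors (CN) metric separates a geometric base graph from random overlay edges even if these make up 83% of the network. We determine how much noise any metric can tolerate if the overlay is chosen by an adversary who sees the geometry. The base graph is a random geometric graph on the two-dimensional torus with radius $r=o(1)$ and expected degree $\omega(\log n)$. The adversary adds up to $\lambda$ times as many edges, without further restrictions. The task is to rank base edges above *outliers*, that is, added edges longer than $4r$.

The limit is exactly $\lambda=1$, or 50% noise. For each fixed $\lambda<1$, a polynomial-time filter keeps a constant fraction of the base edges and no outlier, so its AUC is bounded away from $1/2$. For $\lambda\le1$, no metric guarantees an asymptotic AUC above $1-\lambda/2$, and no filter that avoids outliers guarantees to keep more than a $(1-\lambda)^2$ fraction of the base edges. The latter value is exact if the base graph is instead a disjoint union of large cliques of equal size. Last, we extend the positive result to deterministic base graphs of large minimum degree, bounded growth, and bounded neighborhood independence, provided that base edges hold a majority with a constant margin at every vertex.

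**Keywords:** Noise · Outlier detection · Geometric graphs · Lower bounds.

## 1 Introduction

Many networks combine edges that follow a hidden geometry with edges that do not. A standard way to tell them apart is to count the common neighbors of the two endpoints [14]. Cohen, Fischbeck, Friedrich, and Krejca [4] study this *common-neighbors* (CN) metric on *mixed graphs*, which are unions of a local *base graph* and an *overlay graph*. For geometric base graphs and Erdős–Rényi overlays, they measure an area under the ROC curve (AUC) of at least 0.96, with up to five overlay edges per base edge. Their framework does not require the overlay to be random, and they ask for an analysis of other noise models.

Most rigorous results in this area rely on random noise. Parthasarathy et al. [12] remove random shortcuts from geometric graphs with the Jaccard index, and Kahle, Tian, and Wang [10] tolerate more of them by using cliques. Abraham et al. [1] separate several randomly generated geometric layers. Results on adversarial noise restrict its shape. Wormhole detection [3, 11] considers an attacker who fully connects distant regions. Balcan, Liang, and Gupta [2] use common neighbors to find clusters if almost every point has few misleading neighbors. Espuny Díaz, Lichev, and Wesolek [5] study when a random geometric graph stays connected under a bounded number of deletions per vertex. We are not aware of a guarantee for an overlay that is restricted only in its size.

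**Contribution.** We determine the largest such overlay against which an edge metric can beat guessing. The lower bounds hold for all metrics, regardless of their running time. The algorithm that reaches the threshold counts common neighbors of vertex sets instead of vertex pairs.

**Setting.** The base graph is a random geometric graph of small radius $r$ and superlogarithmic expected degree $k$. An adversary sees all positions and adds edges. As in [4], the *overlay edge factor* $\lambda$ is the number of overlay edges per base edge. As in [10], we only ask to detect overlay edges that are clearly too long, here longer than $4r$, and we call them *outliers*.

**Methodology.** For the lower bounds, we build mixed graphs with several equally likely explanations. For the algorithm, we consider a set of vertices with degrees below $2k$ and many common neighbors. If this set is spread out in space, then a constant fraction of it has substantially more common neighbors. This can happen only a bounded number of times, so repeatedly passing to such a subset ends in a set that is provably not spread out.

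**Results.** The CN metric has AUC $o(1)$ against some overlay of any fixed factor $\lambda>0$ (Proposition 1). For $\lambda\le1$, no metric guarantees an AUC above $1-\lambda/2$ in the limit, and avoiding outliers limits the fraction of kept base edges, the *recall*, to $(1-\lambda)^2$ (Theorem 1). Conversely, for each fixed $\lambda<1$, a polynomial-time filter has constant recall and keeps no outlier. If one outlier per 100 kept base edges is allowed, the recall is at least polynomial in $1-\lambda$ (Theorem 2).

We also consider deterministic base graphs. For disjoint large cliques of equal size, the optimal recall is asymptotically exactly $(1-\lambda)^2$ (Theorem 3). For base graphs of large minimum degree, bounded growth, and bounded neighborhood independence, it suffices that a $1/2+\beta$ fraction of the edges at each vertex are base edges. The recall is then exponentially small in a power of $1/\beta$, and this cannot be avoided (Theorem 4).

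**Conclusion.** Tolerating 83% noise requires an assumption about the noise. Without one, the limit is 50%, and this limit is attained in polynomial time.

## 2 Preliminaries

### 2.1 Setting

A mixed graph $G=(V,E)$ on $n$ vertices has the edge set $E=E_b\cup E_o$, where the base edges $E_b$ and the overlay edges $E_o$ are disjoint. We write $\Gamma[v]$ for the closed neighborhood of $v$ in $G$, and $D(v)\subseteq\Gamma[v]$ for its closed neighborhood in the base graph.

A *metric* sees $G$ and the model parameters and assigns a score to each edge, possibly at random. The CN metric assigns to $\{u,v\}$ the number of common neighbors of $u$ and $v$. A *filter* is a metric with scores 0 and 1, and it *keeps* the edges of score 1. Its *recall* is the fraction of base edges that it keeps.

### 2.2 Random Geometric Graphs

In a *random geometric graph* (RGG), the vertices have independent uniform positions on the unit torus, and two vertices are adjacent if their distance is at most $r$. Let $k=n\pi r^2$ and $m=nk/2$. Throughout Section 3, the base graph is an RGG with
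$$r=o(1)\qquad\text{and}\qquad k=\omega(\log n).$$
All other parameters are fixed as $n\to\infty$. *With high probability* (w.h.p.) means with probability $1-o(1)$.

An overlay has *factor at most* $\lambda$ if $|E_o|\le\lambda m$. A *$\lambda$-adversary* chooses such an overlay, possibly at random, after seeing the positions. An *outlier* is an edge whose endpoints have distance more than $4r$. The *AUC* of a metric is the probability that a uniformly random base edge scores higher than a uniformly random outlier, where ties count half. It is 1 if there is no outlier. Thus, a filter that keeps no outlier has an AUC of at least $(1+\text{recall})/2$.

Let $f(x)$ be the area shared by two unit discs whose centers have distance $x$, divided by $\pi$. On $[0,2]$, the function $f$ is convex and decreases from 1 to 0, so $f(x)\le1-x/2$. Further, $f(1)=2/3-\sqrt3/(2\pi)>0.39$.

**Lemma 1.** *W.h.p., every convex region of diameter at most $2r$ and area $a$ contains $na\pm o(k)$ vertices, with an error term that does not depend on the region.*

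We call such positions *regular*. They satisfy $|D(v)|=(1+o(1))k$ and $|E_b|=(1+o(1))m$. For vertices $u$ and $v$ at distance $xr$, they satisfy $|D(u)\cap D(v)|=(f(x)\pm o(1))k$. The two sets are disjoint if $x>2$.

## 3 Results for Random Geometric Graphs

We first show what no metric can achieve (Section 3.1). Then we derive a test for whether a vertex set is spread out (Section 3.2) and turn it into filters (Section 3.3). All proofs are in Appendix A.

### 3.1 Limits for Every Metric

The CN metric itself is defeated by very few edges.

**Proposition 1.** *For regular positions, there is an overlay with $O(k^2)=o(m)$ edges against which the CN metric has AUC $o(1)$.*

The next theorem applies to all metrics. Its first attack moves random classes of vertices to different places and overlays the resulting RGG. Its second attack lets many small classes take turns in occupying one strip of the torus. Each added edge then casts doubt on up to two base edges.

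**Theorem 1.** *Let $\lambda\in(0,1]$ and $\delta>0$.*

*(a) There is a $\lambda$-adversary against which every metric has expected AUC at most $1-\lambda/2+\delta+o(1)$. Against it, every filter that keeps $\kappa m$ outliers in expectation has expected recall at most $1-\lambda+\kappa+\delta+o(1)$.*

*(b) There is a $\lambda$-adversary against which every filter that keeps $o(m)$ outliers in expectation has expected recall at most $(1-\lambda)^2+\delta+o(1)$.*

The proof also works if the constant 4 in the definition of outliers is replaced by any larger one. For small $\lambda$, it is easy to match the order of the loss by counting the union of two neighborhoods instead of their intersection.

**Proposition 2.** *For regular positions, sufficiently large $n$, and every overlay of factor at most $\lambda$, the filter that keeps $\{u,v\}$ if and only if $|\Gamma[u]\cup\Gamma[v]|\le1.99k$ keeps no outlier and has recall at least $1-6\lambda$.*

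Hence, the best worst-case AUC is $1-\Theta(\lambda)$ for small $\lambda$. For $\lambda$ close to 1, the adversary can add almost $k$ edges to every vertex, and we need a different approach.

### 3.2 Common Neighbors of Vertex Sets

Fix $\lambda\in[0,1)$, and let $\varepsilon=(1-\lambda)/2$ and $\alpha=\varepsilon^2/40$. We assume regular positions and sufficiently large $n$. A vertex $v$ is *light* if $|\Gamma[v]|\le(2-\varepsilon)k$.

A *state* $(S,U)$ consists of a nonempty set $S$ of light vertices and a set $U\subseteq V$, which we think of as common neighbors of $S$. Its *deficit* is $d=2-|U|/k$, and its *error* is $\max_{v\in S}|U\setminus\Gamma[v]|/k$. The state is *valid* if $d\le1+\varepsilon/2$ and the error is at most $\varepsilon/10$.

In a valid state, each $v\in S$ satisfies $|U\cup D(v)|\le(2-0.9\varepsilon)k$. Therefore,
$$d\ge0.9\varepsilon\qquad\text{and}\qquad|U\cap D(v)|\ge(1-d+0.8\varepsilon)k\ge0.3\varepsilon k.\tag{1}$$

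Let $T$ be a nonempty set of at most $1+2/\alpha$ light vertices, and let $W=\bigcap_{t\in T}\Gamma[t]$. The *refinement* of $(S,U)$ by $T$ is
$$S'=\{v\in S:|W\setminus\Gamma[v]|\le\alpha k\},\qquad U'=U\cup W.$$
We denote its deficit by $d'$. Refining increases the error by at most $\alpha$. A state has $n^{O(1/\varepsilon^2)}$ refinements, all of which can be computed from $G$. Describing a dense set by the common neighborhood of a few members is an idea from property testing [8].

**Lemma 2.** *Let $(S,U)$ be a state, let $X\subseteq S$ have diameter at most $\eta r$ with $\eta\le1$, and let $v\in X$. Then there is a refinement with $X\subseteq S'$ and*
$$|U'|\ge|U|+|D(v)\setminus U|-(2\eta+o(1))k.$$

The following lemma is the core of the algorithm. Its assumptions refer to the hidden positions, whereas its conclusions can be checked in $G$.

**Lemma 3.** *There is an absolute constant $c\in(0,1)$ such that each valid state $(S,U)$ satisfies the following.*

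*(a) If $S$ has diameter more than $4r$, then some refinement has $d'\le d-\varepsilon/2$ and $|S'|\ge c\varepsilon^3|S|$.*

*(b) Let $\rho=1/30000$. If no subset of $S$ of diameter at most $4r$ has size at least $(1-\rho)|S|$, then some refinement has $d'\le0.7d$ and $|S'|\ge c'|S|$. Here $c'=c$ if $d\le0.9$, and $c'=c\varepsilon$ otherwise.*

### 3.3 The Filters

Filters A and B start with the set $L$ of all light vertices. While $|L|\ge\varepsilon n/2$, they perform the following steps.

1. Choose a refinement $(S,U)$ of $(L,\emptyset)$ with $|S|\ge c\varepsilon^3k$ and deficit at most $1+\varepsilon/2$.
2. As long as $(S,U)$ has a refinement as in the conclusion of Lemma 3, replace $(S,U)$ by it. Filter A uses part (a), and filter B uses part (b).
3. Declare $S$ a *group*, and remove it from $L$.

Both filters keep exactly the edges that lie inside a group.

**Theorem 2.** *Let $\lambda\in[0,1)$ and $\varepsilon=(1-\lambda)/2$. W.h.p., the positions are such that for every overlay of factor at most $\lambda$, both filters run in time $n^{O(1/\varepsilon^2)}$ and the following holds.*

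*(a) Filter A keeps no outlier and has recall at least $\varepsilon^{O(1/\varepsilon)}$. Thus, its AUC is at least $1/2+\varepsilon^{O(1/\varepsilon)}$.*

*(b) Filter B keeps at most one outlier per 100 kept base edges and has recall at least $\varepsilon^{O(1)}$.*

*The hidden constants are absolute.*

Theorems 1 and 2 together show that an AUC bounded away from $1/2$ can be guaranteed if and only if $\lambda<1$. By Theorem 1(a), no filter with the precision of filter B guarantees a recall above $(1-\lambda)/0.99$ in the limit. Hence, the optimal recall at this precision is $(1-\lambda)^{\Theta(1)}$ as $\lambda\to1$.

## 4 Results for Other Base Graphs

We now drop the randomness of the base graph. In this section, $k$ is a free parameter.

### 4.1 Disjoint Cliques as Base Graph

A *$k$-partition* of $G$ is a partition of $V$ into cliques of size $k$. Suppose that the base graph is an unknown $k$-partition. An edge is *certain* if its endpoints lie in the same part of every $k$-partition of $G$. The certain edges are exactly those that a filter can keep without risking to keep an overlay edge.

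Let $\mathcal P_1,\dots,\mathcal P_t$ be $k$-partitions, and let $\mathcal P_j(v)$ be the part that contains $v$. An *atom* is a set $A=\bigcap_j\mathcal P_j(v)$. We define $\operatorname{def}(A)=2k-|\bigcup_j\mathcal P_j(v)|$, which does not depend on the choice of $v\in A$.

**Lemma 4.** *For each part $C$ of $\mathcal P_1$, the atoms $A\subseteq C$ satisfy $\sum_A\max\{\operatorname{def}(A),0\}\le k$.*

This resembles Hajnal's lemma [9], which states that the union and the intersection of a family of maximum cliques have total size at least twice the clique number. That lemma does not apply here, since the parts need not be maximum cliques. Lemma 4 shows that the bound of Theorem 1(b) is the exact answer for cliques, if running time is ignored.

**Theorem 3.** *Let $\lambda\in(0,1)$. If $G$ consists of a $k$-partition and at most $\lambda nk/2$ further edges, then at least $(1-\lambda)^2nk/2-n/2$ edges are certain. As $k\to\infty$, there are such graphs with only $((1-\lambda)^2+o(1))nk/2$ certain edges.*

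### 4.2 Graph of Bounded Growth as Base Graph

A base graph is *$(k,M)$-local* if each vertex $v$ satisfies three conditions:

- $|D(v)|\ge k$;
- at most $Mk$ vertices have base-graph distance at most 3 from $v$;
- $D(v)$ contains no independent set of the base graph with more than $M$ vertices.

For example, every unit disk graph whose closed neighborhoods have sizes in $[k,Kk]$ is $(k,O(K))$-local, no matter how its points are placed. The base graph has *margin* $\beta$ in $G$ if $|D(v)|\ge(1/2+\beta)|\Gamma[v]|$ for all $v$.

**Theorem 4.** *Let $M\ge2$ and $\beta\in(0,1/2)$ be fixed.*

*(a) There are a constant $\gamma=\exp(-(M/\beta)^{O(1)})$ and a polynomial-time filter with the following property. If $k\ge1/\gamma$ and the base graph is $(k,M)$-local with margin $\beta$, then the filter has recall at least $\gamma$, and the endpoints of each kept edge have base-graph distance at most 8.*

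*(b) Let $\beta$ be sufficiently small. Consider a filter that never keeps an edge between different components of a $(k,2)$-local base graph with margin $\beta$. For arbitrarily large $k$, it has recall at most $\exp(-\Omega(1/\beta^2))$ on some such input.*

By part (b), no positive recall can be guaranteed without a positive margin. The proof of part (a) uses low-rank approximation in the style of Frieze and Kannan [7] and a perceptron argument for covering numbers due to Zhang [13]. The class of base graphs is a variant of the growth-bounded graphs of Kuhn et al. [6].

## 5 Conclusion

On random geometric graphs of small radius and superlogarithmic degree, long adversarial edges can be partly separated from the base graph exactly as long as the overlay is a minority. The CN metric is far from this limit, whereas its extension to vertex sets reaches it.

The threshold is exact, but the rates for RGGs are not. We do not know whether recall $(1-\lambda)^2$ without outliers is achievable there, as it is for cliques, or whether $1-\lambda/2$ is the optimal AUC. Our filters have small recall and large running time, so they are not meant for practical use. RGGs of constant degree and hyperbolic random graphs are not covered by our results.

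## A Omitted Proofs and Additional Details

### Additional Lemmas

The first lemma controls the edge counts in the attacks.

**Lemma 5.** *Assign independent random data to the vertices. Let $Z$ count the pairs that satisfy a condition which depends only on the data of the two vertices and has probability $O(r^2)$ given the data of either one. Then $Z=\mathbb E[Z]\pm o(m)$ w.h.p.*

*Proof.* Disjoint pairs are independent, so $\operatorname{Var}[Z]=O(n^2r^2+n^3r^4)=O(nk^2)=o(m^2)$. Chebyshev's inequality concludes the proof. ∎

The next two lemmas assume a $(k,M)$-local base graph with margin $\beta$, so that $k\le|\Gamma[v]|\le2Mk$ for all $v$. Distances refer to the base graph. Let $P$ be the matrix for which $(Ph)(v)$ is the average of $h$ over $\Gamma[v]$. For $z\colon V\to[0,1]$, we write $z(X)=\sum_{w\in X}z(w)$. Running times are polynomial for fixed $\ell$, $M$, and $\beta$.

**Lemma 6.** *Given $z\colon V\to[0,1]$ with $z(V)\le\ell k$ and $\ell\ge1$, one can partition $V$ in polynomial time into $\exp((\ell M/\beta)^{O(1)})$ types with the following property. If $u$ and $v$ have the same type and $z(D(u))\ge|\Gamma[u]|/2$, then $u$ and $v$ have distance at most 4.*

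*Proof.* **We first construct test sets.** The matrix $Q=\operatorname{diag}(\sqrt z)P$ has squared Frobenius norm $\sum_wz(w)/|\Gamma[w]|\le\ell$. Let $R=\lceil64\ell M/\beta^3\rceil$, and let $\Pi$ be the projection onto the top $R$ right singular vectors of $Q$ (the identity if $n\le R$). Then $\|Q(I-\Pi)\|^2\le\ell/R$.

In the range of $\Pi$, a grid $\mathcal H$ of at most $(2R+1)^R$ points approximates each vector of norm at most $\sqrt{Mk}$ within $\sqrt{Mk/R}$. Thus, for each set $X$ of size at most $Mk$, some $h\in\mathcal H$ satisfies
$$\|Q(\mathbf 1_X-h)\|^2\le4\ell Mk/R\le\beta^3k/4.\tag{2}$$
The last inequality has a factor 4 of slack, so approximate singular vectors suffice. For $h\in\mathcal H$, let $T_h=\{w:(Ph)(w)\ge1/2\}$ and $\varphi_h=z\cdot\mathbf 1_{T_h}$. Note that $\|\varphi_h\|^2\le\ell k$.

**Now, we define the types.** Let $p_v$ be the row of $P$ for $v$, so that $\|p_v\|^2\le1/k$. Start with $g=0$. While some $h$ has $|\langle p_v-g,\varphi_h\rangle|>\beta/8$, add $\pm\beta\varphi_h/(8\ell k)$ to $g$, with the sign of this inner product. Each step decreases $\|p_v-g\|^2$ by at least $\beta^2/(64\ell k)$, so there are at most $64\ell/\beta^2$ steps.

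The type of $v$ is the final vector $g$. There are at most $(2|\mathcal H|+1)^{64\ell/\beta^2}$ types. For $u$ and $v$ of the same type, $|(P\varphi_h)(u)-(P\varphi_h)(v)|\le\beta/4$ for all $h$.

**Last, we bound the distance.** Let $X$ consist of the vertices within distance 2 of $u$, and choose $h$ as in (2). Call $w$ *bad* if $|(P\mathbf 1_X)(w)-(Ph)(w)|\ge\beta$. By (2), the bad vertices have $z$-weight at most $\beta k/4$.

Each $w\in D(u)$ has $(P\mathbf 1_X)(w)\ge1/2+\beta$, so it is bad or lies in $T_h$. Hence $(P\varphi_h)(u)\ge1/2-\beta/4$, and thus $(P\varphi_h)(v)\ge1/2-\beta/2$. At most a $1/2-\beta$ fraction of $\Gamma[v]$ lies outside $D(v)$, so $z(T_h\cap D(v))\ge\beta k/2$. Therefore, some $w\in T_h\cap D(v)$ is not bad. It satisfies $(P\mathbf 1_X)(w)>1/2-\beta$, so $D(w)$ meets $X$. The distance from $u$ to $v$ is thus at most $2+1+1$. ∎

**Lemma 7.** *Let $Z\subseteq V$ have size at most $\ell k$ with $\ell\ge1$, and let $S$ be the set of vertices $v$ with at least half of $\Gamma[v]$ in $Z$. One can partition $S$ in polynomial time into $\exp((\ell M/\beta)^{O(1)})$ groups such that any two vertices of a group have distance at most 8.*

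*Proof.* Each $v\in S$ has $|D(v)\cap Z|\ge\beta k$. Thus, a maximal subset of $S$ with pairwise disjoint sets $D(v)$ has at most $\ell/\beta$ elements, and each vertex of $S$ is within distance 2 of one of them. Hence $Y=\bigcup_{v\in S}D(v)$ has size at most $\ell_1k$, where $\ell_1=\ell M/\beta$.

We recursively process pairs $(S',z)$, starting with $(S,\mathbf 1_Z)$. We split $S'$ into the types of Lemma 6 for $z$. For each resulting nonempty class $C$, we use linear programming to look for $z'$ with
$$z\le z'\le1,\qquad z'(V)\le z(V)+\ell_1k,\qquad(Pz')(v)\ge(Pz)(v)+\beta\ \text{ for all }v\in C.$$
If $z'$ exists, we recurse on $(C,z')$. Otherwise, we declare $C$ a group.

In the second case, the choice $z'=\max\{z,\mathbf 1_Y\}$ fails at some $u\in C$. Then $\sum_{w\in D(u)}(1-z(w))<\beta|\Gamma[u]|$, and so $z(D(u))>|\Gamma[u]|/2$. By Lemma 6, all of $C$ is within distance 4 of $u$.

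The value $(Pz)(v)$ starts at $1/2$ or more and never exceeds 1, so we recurse at most $1/(2\beta)$ times in a row. Throughout, $z(V)\le(\ell+\ell_1/\beta)k$. The bound on the number of groups follows from Lemma 6. ∎

### Statements in the Main Paper

*Proof of Lemma 1.* Fix $\zeta>0$, and tile the torus with equal squares of side between $\zeta r/2$ and $\zeta r$. There are $O(n)$ squares, each with $\omega(\log n)$ vertices in expectation. By Chernoff's bound, w.h.p. all counts are within a factor $1\pm\zeta$ of their expectation. The boundary of a convex region of diameter at most $2r$ meets $O(1/\zeta)$ squares. Hence, the region contains $na\pm O(\zeta)k$ vertices. Letting $\zeta$ tend to 0 slowly concludes the proof. ∎

*Proof of Proposition 1.* Choose five points at pairwise distance at least $1/5$. For each, choose $\lceil0.22k\rceil$ vertices within distance $r/2$, which form a clique. Add all edges between different cliques. These edges are outliers with at least $1.1k-2$ common neighbors. All but $O(k^2)=o(m)$ base edges avoid the five cliques, and those have at most $(1+o(1))k$ common neighbors. ∎

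*Proof of Theorem 1.* In both parts, we define a joint distribution of the positions and further variables. The adversary samples these variables conditional on the positions. It adds no edge if it would exceed its budget.

**We first consider part (a).** We may assume $\delta<\lambda$. Let $\lambda'=\lambda-\delta$, and choose probabilities $p_1,\dots,p_s$ with $\sum_jp_j^2=1-\lambda'$. Independently of the positions $x$, give each vertex $v$ an independent color $c_v$ with this distribution, and draw independent uniform points $\tau_1,\dots,\tau_s$ of the torus. Let $y_v=x_v+\tau_{c_v}$. Given the colors and the points $\tau_j$, the positions $y$ are independent and uniform. Since $-\tau$ is distributed like $\tau$, the pairs $(x,y)$ and $(y,x)$ have the same distribution, jointly with the colors.

Let $G$ be the union of the RGGs of $x$ and $y$. Both have the same set $I$ of monochromatic edges. Let $X$ and $Y$ be the bichromatic edges of $x$ and $y$, respectively. W.h.p., the points $\tau_j$ have pairwise distance more than $5r$. Then $Y$ consists of outliers with respect to $x$, and $X$ consists of outliers with respect to $y$. By Lemma 5, w.h.p. $|I|=(1-\lambda'+o(1))m$, and both $|X|$ and $|Y|$ are $(\lambda'+o(1))m$. We condition on these events, which are symmetric in $x$ and $y$. The overlay $Y$ then respects the budget.

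Exchanging $x$ and $y$ preserves $G$ and exchanges $X$ and $Y$. Thus, a random edge of $X$ scores higher than a random edge of $Y$ with probability $1/2$, where ties count half. The expected AUC is hence at most $(1-\lambda')+\lambda'/2+o(1)$. Likewise, a filter keeps equally many edges of $X$ and $Y$ in expectation, so its expected recall is at most $1-\lambda'+\kappa+o(1)$.

**Now, we consider part (b).** Choose an integer $t\ge2$ and $q>0$ with
$$tq+\frac q{1-q}<\lambda\qquad\text{and}\qquad\frac{(1-tq)^2}{1-q}\le(1-\lambda)^2+\delta.$$
This is possible with $tq$ slightly below $\lambda$ and $t$ large. Let $R$ be the strip $[0,q)\times[0,1)$. Each vertex $v$ independently receives three independent pieces of data:

- a *home* position $h_v$, uniform outside $R$;
- an *away* position $a_v$, uniform in $R$;
- a label, which is each $i\in\{1,\dots,t\}$ with probability $q$ and is absent otherwise.

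The placement $x^i$ puts the vertices with label $i$ away and all others at home. In each $x^i$, the positions are independent and uniform on the torus. The true positions are $x^1$, and $G$ is the union of the RGGs of $x^1,\dots,x^t$. The distribution of $(G,x^i)$ does not depend on $i$.

Call a pair *exceptional* if the away position of one vertex is within $4r$ of the home position of the other, or if both their home distance and their away distance are at most $4r$. The first case requires a position within $4r$ of the boundary of $R$. Thus, a pair is exceptional with probability $O(r^3)$, and w.h.p. there are $o(m)$ exceptional pairs.

Every other edge of $G$ has home distance at most $r$, or it has equal labels and away distance at most $r$. These events have probability at most $\pi r^2/(1-q)$ and $tq\pi r^2$, respectively. By Lemma 5, w.h.p. $|E|\le(1/(1-q)+tq+o(1))m$, and each of the $t$ RGGs has $(1+o(1))m$ edges. We condition on these events, which are symmetric in the labels. The overlay then respects the budget.

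Consider a non-exceptional edge with an endpoint of label $i$. If the other endpoint does not have label $i$, the edge is an outlier for $x^i$. If it does, then its away distance or its home distance exceeds $4r$. The edge is then an outlier for $x^i$ or for each $x^j$ with $j\ne i$.

By symmetry, the filter keeps $o(m)$ outliers in expectation with respect to each of the $t$ placements. So it keeps only $o(m)$ edges with a labeled endpoint in expectation. The expected number of edges between unlabeled vertices is at most $(1-tq)^2m/(1-q)$, which concludes the proof. ∎

*Proof of Proposition 2.* An outlier $\{u,v\}$ has $|D(u)\cup D(v)|=(2-o(1))k$, so it is not kept. A base edge has $|D(u)\cup D(v)|\le1.61k$. It is thus dropped only if the overlay degrees of $u$ and $v$ sum to more than $0.38k$. Over all base edges, these sums add up to at most $(1+o(1))k\cdot2\lambda m$. Hence, at most $(2/0.38+o(1))\lambda m\le6\lambda|E_b|$ base edges are dropped. ∎

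*Proof of Lemma 2.* Start with $T=\{v\}$, so that $|W|\le2k$. While some $u\in X$ has $|W\setminus\Gamma[u]|>\alpha k$, add $u$ to $T$. Each addition removes more than $\alpha k$ vertices from $W$, so there are at most $2/\alpha$ additions. At the end, $X\subseteq S'$.

Since $T\subseteq X$, the set $W$ contains all vertices within distance $(1-\eta)r$ of $v$. By regularity, these are all but $(2\eta+o(1))k$ vertices of $D(v)$. ∎

*Proof of Lemma 3.* Vertices of $S$ at pairwise distance more than $2r$ have disjoint sets $U\cap D(v)$. By (1) and $|U|\le2k$, the set $S$ is thus covered by at most $7/\varepsilon$ discs of radius $2r$, and by at most 20 such discs if $d\le0.9$. Further, (1) implies for all $u\in S$ that
$$|U\setminus D(u)|\le(2-d)k-(1-d+0.8\varepsilon)k=(1-0.8\varepsilon)k.\tag{3}$$

**We first consider part (a).** Each $v\in S$ has distance more than $2r$ from some $u\in S$. Then $U\cap D(v)\subseteq U\setminus D(u)$, so (3) gives $|D(v)\setminus U|\ge(0.8\varepsilon-o(1))k$. Partition $S$ into $O(\varepsilon^{-3})$ sets of diameter at most $\varepsilon r/10$, and apply Lemma 2 to the largest one. The deficit decreases by at least $0.6\varepsilon-o(1)\ge\varepsilon/2$.

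**Now, we consider part (b).** Call $v\in S$ *inner* if $|U\cap D(v)|>|U|/2$. Two inner vertices have intersecting base neighborhoods and thus distance at most $2r$. By assumption, at least $\rho|S|$ vertices are therefore not inner. Each of them has $|D(v)\setminus U|\ge(d/2-o(1))k$.

We claim that $S$ can be partitioned into sets of diameter at most $dr/20$, using $O(1/\varepsilon)$ sets if $d>0.9$ and $O(1)$ sets otherwise. For $d\ge1/4$, this follows from the covering above.

Let $d<1/4$. By assumption, there are $u,u'\in S$ at distance more than $4r$. Each $v\in S$ has distance more than $2r$ from one of them, say $u'$. Then $U\cap D(u)$ and $U\cap D(v)$ both lie in $U\setminus D(u')$. The first two sets have size at least $(1-d)k$ by (1), and the last one has size at most $k$ by (3). Hence $|D(u)\cap D(v)|\ge(1-2d)k$. Since $f(x)\le1-x/2$, the distance of $u$ and $v$ is at most $(4d+o(1))r\le5dr$. So $S$ is covered by two discs of radius $5dr$, which proves the claim.

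Apply Lemma 2 to the set with the most non-inner vertices and to a non-inner vertex in it. The deficit decreases by at least $d/2-d/10-o(1)\ge0.3d$, where we use $d\ge0.9\varepsilon$. As $\rho$ is an absolute constant, the size bound follows. ∎

*Proof of Theorem 2.* We assume regular positions and sufficiently large $n$.

**We first show that step 1 is possible.** The average of $|\Gamma[v]|$ is at most $(2-2\varepsilon+o(1))k$, and each $|\Gamma[v]|$ is at least $(1-o(1))k$. So the fraction of light vertices is at least $\varepsilon/(1-\varepsilon)-o(1)\ge\varepsilon$. In particular, the groups will cover at least $\varepsilon n/2$ vertices.

The torus splits into $O(n/(\varepsilon^2k))$ sets of diameter at most $\varepsilon r/10$. While $|L|\ge\varepsilon n/2$, one of them contains at least $c\varepsilon^3k$ vertices of $L$, after decreasing the absolute constant $c$ if necessary. For these vertices, Lemma 2 yields a refinement of $(L,\emptyset)$ with deficit at most $1+\varepsilon/5+o(1)$.

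**Next, we bound the number of refinements.** After $i\le2/\varepsilon+1$ refinements in step 2, the error is at most $(i+1)\alpha\le\varepsilon/10$. The state is thus valid, and $d\ge0.9\varepsilon$ by (1). On the other hand, $d\le1+\varepsilon/2-i\varepsilon/2$ for filter A, and $d\le1.25\cdot0.7^i$ for filter B. Both bounds are below $0.9\varepsilon$ once $i>2/\varepsilon$.

Hence, step 2 ends in a valid state after at most $2/\varepsilon$ refinements, which gives the running time. For filter B, it ends after $O(\log(1/\varepsilon))$ refinements, and only the first one can start from $d>0.9$. Each group therefore has size at least $\gamma k$, where
$$\gamma=(c\varepsilon^3)^{1+2/\varepsilon}\ \text{ for filter A},\qquad\gamma=\varepsilon^4c^{O(\log(1/\varepsilon))}\ \text{ for filter B}.$$

**Last, we count the kept edges.** By Lemma 3, each group $S$ of filter A has diameter at most $4r$, so it contains no outlier. Each group of filter B has a subset of diameter at most $4r$ and size at least $(1-\rho)|S|$, so it contains at most $\rho|S|^2$ outliers.

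In both cases, at least $|S|/2$ vertices of $S$ lie in a square of side $4r$. This square splits into 36 squares of side $2r/3$, and the vertices in each of them form a clique of the base graph. By convexity, $S$ contains at least $|S|^2/288-|S|/2\ge|S|^2/300$ base edges. This is at least 100 times the number of its outliers. Summing over the groups, the filter keeps at least $\gamma k\cdot\varepsilon n/600=\gamma\varepsilon m/300$ base edges. Since $\varepsilon\le1/2$, both bounds on the recall follow. ∎

*Proof of Lemma 4.* We use induction on $t$. For $t=1$, the only atom is $C$, and $\operatorname{def}(C)=k$.

Consider an atom $A$ of the first $t-1$ partitions. Let $U$ be the union of the parts that contain it, and let $\Delta=2k-|U|\le k$. Each part $C_j$ of $\mathcal P_t$ that meets $A$ yields a new atom with value $\Delta-|C_j\setminus U|\le\Delta$. Let $C_1,\dots,C_s$ be those parts for which this value is positive. It suffices to show that their values sum to at most $\max\{\Delta,0\}$, which is clear for $s\le1$. For $s\ge2$, the parts are disjoint, so
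$$\sum_{j=1}^s|C_j\setminus U|\ge sk-|U|=(s-2)k+\Delta\ge(s-1)\Delta.$$
Hence, the values sum to at most $\Delta$. ∎

*Proof of Theorem 3.* **We first prove the lower bound.** Apply Lemma 4 to all $k$-partitions of $G$. For a part $C$ of $\mathcal P_1$, let $a_C$ be the size of its largest atom. A vertex $v$ of an atom $A$ satisfies $2k-|\Gamma[v]|\le\operatorname{def}(A)$. Thus,
$$\sum_{v\in C}(2k-|\Gamma[v]|)\le\sum_{A\subseteq C}|A|\max\{\operatorname{def}(A),0\}\le a_Ck.$$
Summed over all $n/k$ parts, the left-hand side is at least $(1-\lambda)kn$. So the average of $a_C$ is at least $(1-\lambda)k$. All pairs inside an atom are certain edges. By convexity and $\sum_Ca_C\le n$, there are at least $\sum_C\binom{a_C}2\ge(1-\lambda)^2nk/2-n/2$ of them.

**Now, we construct the example.** Arrange the vertices in $k$ rows and $k+1$ columns. Turn each row and each of the first $t=\lfloor\lambda k\rfloor-1$ columns into a clique. The average of $|\Gamma[v]|$ is at most $k+1+t\le(1+\lambda)k$. For each $i\le t$, column $i$ and the rows without column $i$ form a $k$-partition. Hence, there are at most $\lambda nk/2$ further edges.

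For $t\ge2$, each edge with an endpoint in the first $t$ columns is separated by one of these partitions. So at most $k\binom{k+1-t}2=((1-\lambda)^2+o(1))nk/2$ edges are certain. ∎

*Proof of Theorem 4.* **We first consider part (a).** Let $\eta=\beta/(2M)$. For each vertex $a$, let
$$Z_a=\{w:|\Gamma[a]\cap\Gamma[w]|\ge\eta k\}.$$
Counting walks of length two gives $|Z_a|\le(2Mk)^2/(\eta k)=8M^3k/\beta$. Let $S_a$ be the set of vertices $v$ with at least half of $\Gamma[v]$ in $Z_a$. Lemma 7 splits $S_a$ into at most $J=\exp((M/\beta)^{O(1)})$ groups. The filter keeps an edge if its endpoints share a group for some $a$. Such endpoints have distance at most 8.

To bound the recall, count the pairs $(v,w)$ with $v\in D(a)$ and $w\in D(v)\setminus Z_a$. There are at most $Mk$ choices of $w$, and each occurs in fewer than $\eta k$ pairs. Each $v\in D(a)\setminus S_a$ occurs in at least $\beta k$ pairs. Hence $|D(a)\setminus S_a|\le\eta Mk/\beta=k/2$, and some group contains $s\ge k/(2J)$ vertices of $D(a)$.

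These vertices contain no independent set of size more than $M$. For $k\ge4MJ$, Turán's theorem shows that they span at least $s^2/(2M)-s/2\ge k^2/(16MJ^2)$ base edges. Each base edge is counted for at most $Mk$ vertices $a$, and $|E_b|\le nMk/2$. The recall is therefore at least $1/(8M^3J^2)$.

**Now, we consider part (b).** Let $t$ be the largest odd integer with $1/(12\sqrt t)\ge\beta$. The graph $G$ has two sides, each a clique with $N=s2^t$ vertices, where $s$ is arbitrarily large. On each side, each word in $\{\pm1\}^t$ is assigned to $s$ vertices. Vertices on different sides are adjacent if their words have positive inner product. Thus $|\Gamma[v]|=3N/2$.

For $i\le t$, let the base graph $B_i$ consist of the edges whose words agree in coordinate $i$. Let $b\ge1/(2\sqrt t)$ be the probability that $t-1$ independent uniform signs sum to 0. In $B_i$, we have
$$|D(v)|=\frac N2+\frac N2\cdot\frac{1+b}2=\Big(\frac12+\frac b6\Big)|\Gamma[v]|.$$
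So $B_i$ has margin $\beta$. Each of its components has at most $N$ vertices and is covered by two cliques, so $B_i$ is $(N/2,2)$-local.

The filter receives the same input for each $i$, and two vertices whose words differ in coordinate $i$ lie in different components of $B_i$. Hence, it can only keep edges between vertices with equal words. There are at most $2^t\binom{2s}2\le2N^22^{-t}$ of these, whereas $B_i$ has at least $N^2/2$ edges. The recall is thus at most $2^{2-t}=\exp(-\Omega(1/\beta^2))$. ∎
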